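\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sample Complexity Near Initialization:\\ Two Layers Vs.\ Three Layers}
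\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the norm-based sample complexity of two-layer networks up to a universal constant. Given an initialization $(W^0,\vv^0)$ of width $\T$ and an $L$-Lipschitz activation $\sigma:\R\to\R$ with $\sigma(0)=0$, consider the class
\[
\left\{\x\mapsto\ip{\vv,\sigma(W\x)}:\ \|W-W^0\|_{\text{Frobenius}}\le R,\ \|\vv-\vv^0\|\le r\right\}
\]
over inputs of norm at most $B$. We prove that its Rademacher complexity is at most $\epsilon$ after
\[
O\left(\frac{L^2B^2\left(R\|\vv^0\|+r\|W^0\|_{\text{Spectral}}+rR\right)^2}{\epsilon^2}\right)
\]
examples, and that this is optimal. The bound has no logarithmic factors and does not involve the width or the input dimension. For $\vv^0=0$ it sharpens the bounds of \citet{DG24} and \citet{LX26}, and shows that the smoothness assumption of \citet{MS23} is unnecessary.

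We then show that no such bound holds for three layers. There is a three-layer ReLU initialization with spectral norms at most $1$, around which a Frobenius ball of radius $1$ shatters $\T^{1-o(1)}/\epsilon^2$ points of the unit ball, for $\T^{-1/2}\le\epsilon\le\T^{-o(1)}$. This matches the known upper bound up to $\T^{o(1)}$, and refutes a conjecture of \citet{DG24}.
\end{abstract}

\section{Introduction}

Neural networks often generalize from far fewer examples than they have weights. Norm-based bounds try to explain this by measuring the size of the weights instead of their number \citep{NTS15,BFT17,GRS18}. Since training tends to move the weights only slightly, a natural object is a Frobenius ball around an initialization $W^0$ of bounded spectral norm. The basic question is how the sample complexity of such a ball depends on the width.

For two layers and a general element-wise Lipschitz activation, \citet{VSS22} proved a width-independent bound when $W^0=0$, with an overhead of $\log^3 m$ for $m$ examples. \citet{DG24} allowed any $W^0$ by means of the Approximate Description Length (ADL), at the cost of a factor that is polylogarithmic in all the parameters, including the width and the dimension. \citet{MS23} obtained a size-independent bound for smooth activations, still with logarithmic factors, and left open whether smoothness is needed. The best bound we know of for general Lipschitz activations is due to \citet{LX26}. In the worst case over samples, it loses one logarithm of the width in the sample complexity. For the ReLU, all of these bounds that allow $W^0\ne0$ tend to infinity with the width.

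Our main contribution is a bound with no such loss. It holds for every element-wise Lipschitz activation that vanishes at zero, measures both layers from their initialization, and is tight up to a universal constant.

The proof compares each neuron with a neuron that makes the same move but starts at the origin. The latter neurons are all controlled by one random variable, through an estimate of \citet{Boe24}. The error of the comparison is charged to the initial pre-activations of the neuron, and the spectral norm of $W^0$ bounds the total charge. No union bound over the neurons is needed.

Our second contribution concerns depth. For deeper ReLU networks, the bounds of \citet{BFT17} and \citet{NBS18} carry a factor linear in the width when expressed in the Frobenius norm. \citet{DG19} saved this factor for certain smooth activations on the cube, and \citet{DG24} conjectured that similar bounds hold for all element-wise Lipschitz activations. Recently, \citet{Sha26} proved a width-independent bound for deep networks around the origin, and noted that his proof does not readily allow reference matrices. We show that around a nonzero initialization the linear factor is \textbf{necessary}, up to $\T^{o(1)}$, already for three ReLU layers. The construction makes the fixed part of the network act as the decoder of a Reed--Muller code.

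\section{Preliminaries}

\subsection{Notations}

Vectors are written in bold, and $\e_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $\ell_p$ norm. We set $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Scalar functions, including $|\cdot|$ and the ReLU $(\cdot)_+$, act on vectors element-wise.

\subsection{The Two-Layer and Three-Layer Models}

Let $\X_B$ be the Euclidean ball of radius $B$ in $\R^d$, and let $\sigma:\R\to\R$ be $L$-Lipschitz with $\sigma(0)=0$. Fix $W^0\in\R^{\T\times d}$, $\vv^0\in\R^\T$ and $R,r>0$. The two-layer class on $\X_B$ is
\begin{equation}\label{eq:two}
\HH=\left\{\x\mapsto\ip{\vv,\sigma(W\x)}:\ \|W-W^0\|_F\le R,\ \|\vv-\vv^0\|\le r\right\}.
\end{equation}
\citet{DG24} study the case $\vv^0=0$. Our bounds are stated in terms of
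\[
\Lambda=LB\left(R\|\vv^0\|+r\|W^0\|+rR\right).
\]

For three layers we prove a lower bound, so it suffices to train only the first layer. Let $d=\T$. A \emph{unit initialization} consists of $W^0,U^0\in\R^{\T\times\T}$ and $\vv^0\in\R^\T$ with $\|W^0\|,\|U^0\|,\|\vv^0\|\le1$. It defines the following ReLU class on $\X_B$:
\begin{equation}\label{eq:three}
\NN_{B,R}=\left\{\x\mapsto\ip{\vv^0,(U^0(W\x)_+)_+}:\ \|W-W^0\|_F\le R\right\}.
\end{equation}

\subsection{Rademacher Complexity}

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. For a class $\mathcal F$ and a sample $A=(\x_1,\dots,\x_m)$, set
\[
\Rad_A(\mathcal F)=\E\sup_{h\in\mathcal F}\frac1m\sum_{i=1}^m\xi_ih(\x_i),\qquad \Rad_m(\mathcal F)=\sup_{A\in\X_B^m}\Rad_A(\mathcal F).
\]
Let $\ell$ be a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. For any distribution $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, the expected and empirical losses satisfy
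\begin{equation}\label{eq:gen}
\sup_{h\in\mathcal F}\ \ell_{\mathcal D}(h)-\ell_S(h)\le2\Rad_m(\mathcal F)+\sqrt{2\ln(2/\delta)/m}
\end{equation}
\citep[Chapter 26]{SB14}. The \emph{sample complexity} is the number of examples needed to make the left-hand side at most $\epsilon$ with probability $2/3$, for all such $\ell$ and $\mathcal D$.

We rely on three standard results.

\begin{lemma}[Contraction with an offset; \citealp{MZ03}]\label{lem:contr}
Let $p,t_1,\dots,t_m$ be bounded real functions on a set $\Theta$, and let $\psi_1,\dots,\psi_m:\R\to\R$ be $c$-Lipschitz. Then
\[
\E\sup_{\theta}\Big[\sum_i\xi_i\psi_i(t_i(\theta))-p(\theta)\Big]\le\E\sup_\theta\Big[c\sum_i\xi_it_i(\theta)-p(\theta)\Big].
\]
\end{lemma}

\begin{lemma}[Bounded differences; \citealp{McD89}]\label{lem:mcd}
If flipping $\xi_i$ changes $Z=Z(\xi_1,\dots,\xi_m)$ by at most $c_i$, then $\Pr(Z\ge\E Z+y)\le\exp(-2y^2/\sum_ic_i^2)$ for all $y\ge0$.
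\end{lemma}

\begin{lemma}[Sudakov--Fernique; see {\citealp[Section 7.2]{Ver18}}]\label{lem:sf}
Let $G,G'$ be centered Gaussian processes on a finite set, with $\E(G_s-G_t)^2\le\E(G'_s-G'_t)^2$ for all $s,t$. Then $\E\max_tG_t\le\E\max_tG'_t$.
\end{lemma}

\subsection{Shattering}

\begin{definition}
A class $\mathcal F$ \textbf{shatters} $\x_1,\dots,\x_n$ \textbf{with margin} $\epsilon$ if there are $s_1,\dots,s_n\in\R$ such that for every $\bb\in\{\pm1\}^n$, some $h\in\mathcal F$ satisfies $b_i(h(\x_i)-s_i)\ge\epsilon$ for all $i$. The largest such $n$ is denoted by $\fat_\epsilon(\mathcal F)$.
\end{definition}

A set $A$ that is shattered with margin $\epsilon$ has $\Rad_A(\mathcal F)\ge\epsilon$. Moreover, for $\epsilon\le1/2$ the sample complexity is at least $\fat_\epsilon(\mathcal F)/2$. To see this, take the uniform distribution on the pairs $(\x_i,s_i)$ and the loss $\min\{2\epsilon,(h(\x)-s+\epsilon)_+\}$. Some $h$ has loss $0$ on all observed points and loss $2\epsilon$ on all the others.

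\begin{lemma}[\citealp{Sau72,She72}]\label{lem:sauer}
If $\mathcal C\subseteq\{\pm1\}^M$ and $|\mathcal C|>\sum_{i<n}\binom Mi$, then there are $n$ coordinates on which $\mathcal C$ attains all $2^n$ patterns.
\end{lemma}

\section{Results and Contributions}

We begin with the upper bound for two layers.

\begin{theorem}\label{thm:upper}
Let $\HH$ be as in Eq.~\eqref{eq:two} and let $A=(\x_1,\dots,\x_m)\in\X_B^m$. Set
\[
\Sigma_A=\Big(\frac1m\sum_{i=1}^m\|\sigma(W^0\x_i)\|^2\Big)^{1/2},\qquad \T_*=\min\Big\{\T,\frac{\|W^0\|^2}{R^2}\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\Rad_A(\HH)\le\frac{r\Sigma_A+LBR\|\vv^0\|+48LBRr\sqrt{\ln(e+\T_*)}}{\sqrt m}\le\frac{49\Lambda}{\sqrt m}.
\end{equation}
Consequently, $\fat_\epsilon(\HH)\le(49\Lambda/\epsilon)^2$, and the sample complexity of $\HH$ is $O((\Lambda^2+1)/\epsilon^2)$.
\end{theorem}

Several comments are in order. First, the bound is tight. For the ReLU, we show in Proposition~\ref{prop:tight} that
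\[
\frac{\Lambda}{9\sqrt m}\le\Rad_m(\HH)\le\frac{49\Lambda}{\sqrt m}
\]
for \emph{every} initialization, width, dimension and sample size. The same proposition gives a matching lower bound on $\fat_\epsilon$, and shows that the logarithm in the middle expression of Eq.~\eqref{eq:main} cannot be dropped.

Second, for $\vv^0=0$ we have $\Lambda^2\le2L^2B^2r^2(R^2+\|W^0\|^2)$. This is the sample complexity bound of \citet{DG24} with all logarithms removed; we obtain it directly, without bounding the ADL. The middle expression of Eq.~\eqref{eq:main} has the form of the Frobenius bound of \citet{LX26}, with $\T_*$ in place of the width. Their results also cover path norms and vector outputs, and depend more finely on the data. We do not address those aspects.

Third, the condition $\sigma(0)=0$ is the one used by \citet{VSS22} and \citet{MS23}. Without it, each network is a network with activation $\sigma-\sigma(0)$ plus a constant, which ranges over an interval of length $2|\sigma(0)|r\sqrt\T$. Cut this interval into pieces of length at most $1$, apply Eq.~\eqref{eq:gen} to each, and take a union bound. The sample complexity grows by an additive $O(\ln(2+|\sigma(0)|r\sqrt\T)/\epsilon^2)$, and $\Lambda^2$ is still not multiplied by any logarithm.

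Last, one may hope that Theorem~\ref{thm:upper} extends to any constant depth, perhaps with logarithmic losses or a worse power of $\epsilon$. Our second result rules this out.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item Let $\T\ge C$ and $\kappa=\exp(C\sqrt{\ln\T\ln\ln\T})=\T^{o(1)}$. There is a unit initialization such that for all $B,R>0$ and $0<\epsilon\le B\min\{R,1\}/\kappa$,
\[
\fat_\epsilon(\NN_{B,R})\ge\frac1\kappa\min\left\{\frac{\T B^2R^2}{\epsilon^2},\ \T^2\right\}.
\]
The shattered points can be taken with $\|\x\|_\infty\le B/\sqrt\T$.
\item Fix a power of two $q\ge8$ and let $\epsilon=1/(63q^3)$. For all large $\T$ there is a unit initialization with $\fat_\epsilon(\NN_{1,1})=\Omega_q((\ln\T)^{q-2})$.
\end{enumerate}
\end{theorem}

Item 1 is tight up to $\T^{o(1)}$. Indeed, the functions in $\NN_{B,R}$ have the form $f(W\x)$ for a fixed $1$-Lipschitz $f$. The vector contraction inequality of \citet{Mau16} gives, with independent signs $\xi_{ij}$,
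\[
m\Rad_A(\NN_{B,R})\le\sqrt2\,\E\sup_W\sum_{i,j}\xi_{ij}(W\x_i)_j\le BR\sqrt{2\T m},
\]
and hence $\fat_\epsilon\le2\T B^2R^2/\epsilon^2$. Parameter counting gives $\fat_\epsilon=O(\T^2\ln\T)$ \citep{BHLM19}.

Taking $B=\sqrt\T$ and $R=\epsilon=1$, we shatter $\T^{2-o(1)}$ points of $[-1,1]^\T$ with margin $1$, using matrices of spectral norm at most $2$. This is almost the number of parameters. With the activation $\ln(1+e^t)$ in place of the ReLU, the same class has sample complexity $\tilde O(\T)$ at constant accuracy \citep{DG19}. Thus the conjectured extension of that bound to all element-wise Lipschitz activations is false. Item 2 excludes every width-independent bound, whatever its dependence on $\epsilon$. In particular, the theorem of \citet{Sha26} does not extend to arbitrary reference matrices.

\section{Proof of Theorem \ref{thm:upper}}

Replace $\x$ by $\x/B$, the matrices $W,W^0$ by $W/R,W^0/R$, and $\sigma$ by $t\mapsto\sigma(BRt)/(LBR)$. This divides all three expressions in Eq.~\eqref{eq:main} by $LBR$, so we may assume that $L=B=R=1$. Define
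\[
F(\w)=\frac1{\sqrt m}\sum_{i=1}^m\xi_i\sigma(\ip{\w,\x_i}),\qquad \z=\frac1{\sqrt m}\sum_{i=1}^m\xi_i\x_i,
\]
and note that $\E\|\z\|^2\le1$. Write the rows of $W$ as $\w_j^0+\uu_j$, where $\sum_j\|\uu_j\|^2\le1$. Maximizing over $\vv$ gives
\begin{equation}\label{eq:split}
\sqrt m\,\Rad_A(\HH)\le\E\sup_{(\uu_j)}\sum_jv_j^0F(\w_j^0+\uu_j)+r\,\E\sup_{(\uu_j)}\Big(\sum_jF(\w_j^0+\uu_j)^2\Big)^{1/2}.
\end{equation}
The first term is handled by a quadratic penalty that decouples the neurons.

\begin{lemma}\label{lem:fixed}
The first term on the right of Eq.~\eqref{eq:split} is at most $\|\vv^0\|$.
\end{lemma}
\begin{proof}
Assume $\vv^0\ne0$ and let $\lambda=\|\vv^0\|/2$. Add the nonnegative quantity $\lambda(1-\sum_j\|\uu_j\|^2)$, and then maximize over each $\uu_j$ separately. By Lemma~\ref{lem:contr}, the term is at most
\begin{align*}
\lambda+\sum_j\E\sup_{\|\uu\|\le1}\left[v_j^0F(\w_j^0+\uu)-\lambda\|\uu\|^2\right]
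&\le\lambda+\sum_j\E\sup_{\uu}\left[|v_j^0|\ip{\uu,\z}-\lambda\|\uu\|^2\right]\\
&=\lambda+\frac{\|\vv^0\|^2\,\E\|\z\|^2}{4\lambda}\le\|\vv^0\|.\qedhere
\end{align*}
\end{proof}

For the second term, we define $D_\w$ by the decomposition
\begin{equation}\label{eq:decomp}
F(\w+\uu)=F(\w)+F(\uu)+D_\w(\uu).
\end{equation}
The first summand does not depend on the move $\uu$. The second is the same random function for all the neurons. The third is small when either $\w$ or $\uu$ is small.

We start with $F(\uu)$. Up to the constant, the next lemma follows from the work of \citet[Lemma 2.5]{Boe24} on max-sliced Wasserstein distances. We include a short proof that follows his product-metric argument, with Lemma~\ref{lem:sf} in place of majorizing measures.

\begin{lemma}\label{lem:single}
Let $\Xi=\sup_{\uu\ne0}|F(\uu)|/\|\uu\|$. Then $\E\,\Xi\le31$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. It contains $t\mapsto\pm\sigma(\rho t)/\rho$ for every $\rho>0$. For $\phi\in\Phi$ and a unit vector $\uu$, let
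\[
G_{\phi,\uu}=\frac1{\sqrt m}\sum_ig_i\phi(\ip{\uu,\x_i}),
\]
where the $g_i$ are independent standard Gaussians. Writing $g_i=\xi_i|g_i|$ and using Jensen's inequality, we get $\E\,\Xi\le\sqrt{\pi/2}\,\E\sup G_{\phi,\uu}$.

For $k\ge0$, let $\Phi_k\subset\Phi$ consist of the functions with slope $+1$ or $-1$ on each dyadic interval of length $2^{-k}$. Then $\ln|\Phi_k|=2^{k+1}\ln2$. Every $\phi\in\Phi$ is within uniform distance $2^{-k}$ of some $\pi_k\phi\in\Phi_k$. Indeed, moving outward from $0$, one of the two slopes always keeps the error at the next grid point at most $2^{-k}$, and the signed error is monotone between grid points.

Take new independent standard Gaussians $\gamma_{k,f}$ for $k\ge0$ and $f\in\Phi_k$, and set $\Gamma_\phi=\sum_{k\ge0}2^{-k}\gamma_{k,\pi_k\phi}$. Then
\[
\E\sup_\phi\Gamma_\phi\le\sum_{k\ge0}2^{-k}\sqrt{2\ln|\Phi_k|}=\frac{2\sqrt{\ln2}}{1-2^{-1/2}}<5.7.
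\]
Suppose $\delta=\|\phi-\phi'\|_\infty>0$. As $\delta\le2$, there is $k\ge0$ with $\delta/4\le2^{-k}<\delta/2$. For this $k$ we have $\pi_k\phi\ne\pi_k\phi'$, so $\E(\Gamma_\phi-\Gamma_{\phi'})^2\ge2\cdot4^{-k}\ge\delta^2/8$. On the other hand,
\[
\E(G_{\phi,\uu}-G_{\phi',\uu'})^2\le2\|\phi-\phi'\|_\infty^2+\frac2m\sum_i\ip{\uu-\uu',\x_i}^2.
\]
Hence the increments of $G$ are dominated by those of $G'_{\phi,\uu}=4\Gamma_\phi+\sqrt{2/m}\sum_ig_i\ip{\uu,\x_i}$. Since $G$ is continuous on a compact index set, we can apply Lemma~\ref{lem:sf} to finite subsets and pass to the limit. This gives $\E\,\Xi\le\sqrt{\pi/2}\,(4\cdot5.7+\sqrt2)<31$.
\end{proof}

The next lemma is the main step. After a multiple of $\|\uu\|$ is subtracted from $|D_\w(\uu)|$, what remains is proportional to the size of the initial pre-activations. This is what will allow us to sum over any number of neurons.

\begin{lemma}\label{lem:inter}
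Fix $\w\in\R^d$ and $\lambda\ge1$. Define $\mu\ge0$ and $Y\ge0$ by
\[
\mu^2=\min\Big\{1,\frac1m\sum_i\ip{\w,\x_i}^2\Big\},\qquad Y=\sup_{\|\uu\|\le1}\big(|D_\w(\uu)|-10\lambda\|\uu\|\big).
\]
Then $\E Y^2\le40\mu^2e^{-\lambda^2}$.
\end{lemma}
\begin{proof}
Let $a_i=\ip{\w,\x_i}$ and $\psi_i(t)=\sigma(a_i+t)-\sigma(a_i)-\sigma(t)$, so that $D_\w(\uu)=m^{-1/2}\sum_i\xi_i\psi_i(\ip{\uu,\x_i})$. Each $\psi_i$ is $2$-Lipschitz, and since $\sigma(0)=0$,
\begin{equation}\label{eq:min}
|\psi_i(t)|\le2\min\{|a_i|,|t|\}.
\end{equation}
If $\mu=0$ then $Y=0$, so assume $\mu>0$. For $\rho\in\{1,\frac12,\frac14,\dots\}$, set
\[
Z_\rho^\pm=\sup_{\|\uu\|\le\rho}\pm D_\w(\uu),\qquad s_\rho=\min\{\mu,\rho\}.
\]
By Lemma~\ref{lem:contr}, $\E Z_\rho^\pm\le2\rho\,\E\|\z\|\le2\rho$. By Eq.~\eqref{eq:min}, flipping $\xi_i$ changes $Z_\rho^\pm$ by at most $c_i=4\min\{|a_i|,\rho\}/\sqrt m$, and $\sum_ic_i^2\le16s_\rho^2$. So for $y\ge0$, Lemma~\ref{lem:mcd} gives
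\[
\Pr(Z_\rho^\pm\ge5\lambda\rho+y)\le\exp\Big(-\frac{(3\lambda\rho+y)^2}{8s_\rho^2}\Big)\le e^{-\lambda^2\rho^2/s_\rho^2}\,e^{-y^2/(8s_\rho^2)}.
\]
Integrating against $2y\,dy$, we obtain
\[
\E(Z_\rho^\pm-5\lambda\rho)_+^2\le8s_\rho^2\,e^{-\lambda^2\rho^2/s_\rho^2}.
\]
If $\rho/2<\|\uu\|\le\rho$, then $|D_\w(\uu)|-10\lambda\|\uu\|\le\max_\pm Z_\rho^\pm-5\lambda\rho$. Also $D_\w(0)=0$. Therefore $Y^2\le\sum_{\rho,\pm}(Z_\rho^\pm-5\lambda\rho)_+^2$, and
\begin{align*}
\E Y^2&\le16\sum_{\rho\le\mu}\rho^2e^{-\lambda^2}+16\mu^2\sum_{\rho>\mu}e^{-\lambda^2\rho^2/\mu^2}\\
&\le16\mu^2e^{-\lambda^2}\Big(\frac43+\sum_{k\ge0}e^{-(4^k-1)}\Big)\le40\mu^2e^{-\lambda^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\lambda=\sqrt{\ln(e+\T_*)}$, and let $\mu_j,Y_j$ be the quantities of Lemma~\ref{lem:inter} for $\w=\w_j^0$. Then
\[
\sum_j\mu_j^2\le\min\Big\{\T,\frac1m\sum_i\|W^0\x_i\|^2\Big\}\le\T_*,
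\]
and so $\sum_j\E Y_j^2\le40$. Also, $\sum_j\E F(\w_j^0)^2=\Sigma_A^2$. By Eq.~\eqref{eq:decomp},
\[
|F(\w_j^0+\uu_j)|\le|F(\w_j^0)|+(\Xi+10\lambda)\|\uu_j\|+Y_j.
\]
The triangle inequality in $\R^\T$, Jensen's inequality and Lemma~\ref{lem:single} now give
\[
\E\sup_{(\uu_j)}\Big(\sum_jF(\w_j^0+\uu_j)^2\Big)^{1/2}\le\Sigma_A+31+10\lambda+\sqrt{40}\le\Sigma_A+48\lambda.
\]
With Eq.~\eqref{eq:split} and Lemma~\ref{lem:fixed}, this is the first inequality in Eq.~\eqref{eq:main}. The second follows from $\Sigma_A\le\|W^0\|$ and $\ln(e+\|W^0\|^2)\le(1+\|W^0\|)^2$. The last two assertions follow by applying Eq.~\eqref{eq:main} to a shattered set, and from Eq.~\eqref{eq:gen}.
\end{proof}

We close this section with the matching lower bounds, for general $B$ and $R$. They are elementary; see \citet{LX26} for a related bound when $\vv^0=0$.

\begin{proposition}\label{prop:tight}
Let $\sigma$ be the ReLU, so that $L=1$.
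\begin{enumerate}
\item For every initialization and every $m$, $\Rad_m(\HH)\ge\Lambda/(9\sqrt m)$.
\item If $\T=d=n$, $W^0=sI$ and $\vv^0=a\e_1$ with $s,a\ge0$, then $\HH$ shatters $n$ points with margin $\Lambda/(3\sqrt n)$.
\item For every $n$ there is an instance with $B=1$, $\vv^0=0$, $\T_*=2^n$, $m=n$ and $\Sigma_A=0$, in which $\Rad_A(\HH)\ge rR/\sqrt8$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $\omega(\x)=\sup_{h\in\HH}h(\x)-\inf_{h\in\HH}h(\x)$. On $m$ copies of $\x$, Khintchine's inequality gives $\Rad_A(\HH)=\frac{\omega(\x)}{2m}\E|\sum_i\xi_i|\ge\omega(\x)/\sqrt{8m}$. So it suffices to find $\x$ with $\omega(\x)\ge\Lambda/3$.

Let $\x$ be a top right singular vector of $W^0$ of length $B$, with the sign for which $\|\sigma(W^0\x)\|\ge B\|W^0\|/\sqrt2$. Varying $\vv$ shows that $\omega(\x)\ge Br\|W^0\|$.

Next, take an admissible $\vv$ with $\|\vv\|=\|\vv^0\|+r$ and any $\x'$ of length $B$. Split the neurons into four groups by the signs of $v_j$ and $\ip{\w_j^0,\x'}$. Some group $J$ has $\|\vv_J\|\ge\|\vv\|/2$, and after possibly negating $\x'$, its pre-activations are nonnegative. Adding $R|v_j|\x'/(B\|\vv_J\|)$ to each row $j\in J$ changes the output by $BR\|\vv_J\|$. Thus $\omega(\x')\ge BR(\|\vv^0\|+r)/2$. It follows that $\omega(\x)+2\omega(\x')\ge\Lambda$, as needed.

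2. Take $\x_i=B\e_i$. The choice $W=W^0$, $\vv=\vv^0+r\bb/\sqrt n$ shatters these points with margin $Brs/\sqrt n$. Alternatively, take $\vv=(a+r)\e_1$ and add $R/\sqrt n$ to $W^0_{1i}$ whenever $b_i=1$. This gives margin $BR(a+r)/(2\sqrt n)$. The larger of the two is at least $\Lambda/(3\sqrt n)$.

3. Let $W^0$ have a row $R(-1,\bb)\in\R^{n+1}$ for each $\bb\in\{\pm1\}^n$. Its columns are orthogonal, so $\|W^0\|^2=2^nR^2$. The points $\x_i=(1,\e_i)/\sqrt2$ satisfy $\sigma(W^0\x_i)=0$. Changing row $\bb$ to $R(0,\bb)$ and taking $\vv=r\e_\bb$ gives the outputs $rR(b_i)_+/\sqrt2$. So the points are shattered with margin $rR/\sqrt8$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We borrow a division of roles from \citet{MS23}: the vector $W^0\x$ identifies the example, and $(W-W^0)\x$ encodes the labels. In their construction, a specially designed non-element-wise Lipschitz function then reads off the correct label. Our task is to do the reading with two ReLU layers of bounded spectral norm.

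We store the labels in a Reed--Muller codeword. As is classical in the theory of locally decodable codes \citep[see][]{Yek12}, its symbol at a point $p$ is determined by the other symbols on any line through $p$. The first layer will translate the codeword by $p$, and the second will decode along all the lines through the origin at once. The lines cover the whole codeword, which is why the margin does not suffer from the small size of each coordinate.

Let $q\ge8$ be a power of two, let $k\ge1$, and set
\[
V=\F_q^k,\qquad N=q^k,\qquad M=\binom{q-2+k}{k}.
\]
We index the coordinates of $\R^N$ by $V$. Identify the additive group of $V$ with $\F_2^{\log_2N}$, and let $H$ be the Hadamard matrix $H_{\omega y}=(-1)^{\omega\cdot y}/\sqrt N$. It is symmetric and orthogonal. For $p\in V$, define the translation $(\tau_p\uu)_y=u_{p+y}$, and note that
\begin{equation}\label{eq:shift}
(H\tau_p\uu)_\omega=(-1)^{\omega\cdot p}(H\uu)_\omega.
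\end{equation}
A \emph{punctured line} is a set $\{\alpha y:\alpha\in\F_q\setminus\{0\}\}$ with $y\ne0$. The punctured lines partition $V\setminus\{0\}$ into $n=(N-1)/(q-1)\ge N/q$ sets, each of odd size $t=q-1$.

\begin{lemma}\label{lem:code}
There are $P\subseteq V$ with $|P|\ge M/2$ and $\mathcal C\subseteq\{\pm1\}^V$ such that:
\begin{enumerate}
\item $c_p=\prod_{y\in Q}c_{p+y}$ for every $\cc\in\mathcal C$, $p\in V$ and punctured line $Q$.
\item $\|H\cc/\sqrt N\|_4^4\le9/N$ for every $\cc\in\mathcal C$.
\item Every pattern in $\{\pm1\}^P$ is the restriction of some $\cc\in\mathcal C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. Let $f$ be a uniformly random $k$-variate polynomial over $\F_q$ of total degree at most $q-2$, and set $c_y=\chi(f(y))$.

We have $\sum_{\alpha\in\F_q}\alpha^j=0$ for $0\le j\le q-2$. Hence $\sum_{\alpha\in\F_q}f(p+\alpha y)=0$ for all $p,y$. Applying $\chi$ shows that $\cc$ always satisfies item 1.

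Given four distinct points of $V$, there is a product of three affine functions that vanishes on any chosen three of them and not on the fourth. So the linear map that evaluates $f$ at these points is onto $\F_q^4$, and the $c_y$ are $4$-wise independent uniform signs. Each coordinate of $H\cc/\sqrt N$ has the form $\frac1N\sum_y\pm c_y$, so its fourth moment is at most $3/N^2$. By Markov's inequality, item 2 holds with probability at least $2/3$. Let $\mathcal C$ be the set of outcomes for which it holds.

Our polynomials form a space of dimension $M$. Their degree is less than $q$, so distinct polynomials define distinct functions on $V$. Hence there is $P_0\subseteq V$ of size $M$ such that evaluation on $P_0$ is a bijection onto $\F_q^M$. The restriction of $\cc$ to $P_0$ is therefore uniform, and $\mathcal C$ attains at least $\frac23\cdot2^M>\sum_{i<M/2}\binom Mi$ patterns on $P_0$. Lemma~\ref{lem:sauer} provides $P$.
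\end{proof}

The next lemma shows how an element-wise absolute value performs a translation that is chosen by the input. It is a discrete form of the principle of Fourier holography, with $\e_p$ as the reference source.

\begin{lemma}\label{lem:shift}
Let $\cc\in\mathcal C$, $p\in V$, $\eta>0$ and $\nu=\eta/\sqrt N$. Then
\[
H\,\big|H(\e_p+\nu\cc)\big|=\e_0+\nu\tau_p\cc+\boldsymbol\delta,\qquad\text{where }\|\boldsymbol\delta\|\le\tfrac32\eta^2.
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:shift}, translating $\uu$ does not change $|H\uu|$. Thus $|H(\e_p+\nu\cc)|=|H\e_0+\s|$, where $\s=\nu H\tau_p\cc$. Every coordinate of $H\e_0$ equals $a=1/\sqrt N$. For any real $s$ we have $|a+s|\le((a+s)^2+a^2)/(2a)$, and so
\[
0\le|a+s|-(a+s)\le\frac{s^2}{2a}.
\]
Hence $|H\e_0+\s|$ differs from $H\e_0+\s$ by a vector of norm at most $\frac{\sqrt N}2\|\s\|_4^2$. By Eq.~\eqref{eq:shift} and item 2 of Lemma~\ref{lem:code}, $\|\s\|_4^2\le3\eta^2/\sqrt N$. Applying $H$ completes the proof.
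\end{proof}

Products of signs are computed by the usual sawtooth function.

\begin{lemma}\label{lem:saw}
Let $\beta_0=1$, let $\beta_i=2(-1)^i$ for $1\le i<t$, and let $\psi(s)=\sum_{i=0}^{t-1}\beta_i(s+t-2i)_+$. Then $\psi$ is $1$-Lipschitz, and $\psi(\sum_ib_i)=1+\prod_ib_i$ for all $\bb\in\{\pm1\}^t$.
\end{lemma}
\begin{proof}
The function vanishes for $s\le-t$, and its slope after the breakpoint $2i-t$ is $\beta_0+\dots+\beta_i=(-1)^i$. So it is $1$-Lipschitz, and $\psi(2j-t)=1-(-1)^j$ for $0\le j\le t$. If $\bb$ has $j$ positive entries, its sum is $2j-t$ and its product is $(-1)^{t-j}=-(-1)^j$.
\end{proof}

We can now assemble the network.

\begin{proposition}\label{prop:net}
For $\T=3N$ there is a unit initialization with the following property. For all $B>0$, $K\in[N]$, $0<\eta\le1/(3q)$ and $R\ge\eta\sqrt K$, the class $\NN_{B,R}$ shatters at least $KM/2$ points with margin $B\eta/(21q^2)$. These points satisfy $\|\x\|_\infty\le B/\sqrt{3N}$.
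\end{proposition}
\begin{proof}
\emph{The initialization.} Number the points of each punctured line by $0,\dots,t-1$, and let $i(y)$ be the number of $y$. Define $J\in\R^{N\times N}$ by $J_{yy'}=1$ if $y$ and $y'$ lie on the same punctured line, and $J_{yy'}=0$ otherwise. Let $D$ be diagonal, with $D_{yy}=t-2i(y)$ for $y\ne0$ and $D_{00}=0$. Then $\|J\|,\|D\|\le t$. Set
\[
W^0=\begin{pmatrix}I/\sqrt2&0&0\\-I/\sqrt2&0&0\\0&0&I\end{pmatrix},\qquad
U^0=\frac1{3q}\begin{pmatrix}\sqrt2JH&\sqrt2JH&D\\0&0&0\\0&0&0\end{pmatrix}.
\]
Let $\vv^0$ equal $\beta_{i(y)}/(2\sqrt N)$ at each coordinate $y\ne0$ of the first block, and $0$ elsewhere. We have $\|W^0\|=1$, $\|U^0\|\le\sqrt5\,t/(3q)\le1$ and $\|\vv^0\|\le1$.

\emph{The points and the weights.} Fix $P'\subseteq V$ of size $K$. For $(p,j)\in P\times P'$, let
\[
\bar\x_{p,j}=(H\e_p,\ H\e_j,\ \eta H\e_0),\qquad\x_{p,j}=\frac B{\sqrt3}\,\bar\x_{p,j}.
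\]
There are at least $KM/2$ points $\x_{p,j}$. Their coordinates are at most $B/\sqrt{3N}$ in absolute value, so they lie in $\X_B$. Given labels $b_{p,j}\in\{\pm1\}$, choose for each $j\in P'$ a word $\cc^j\in\mathcal C$ with $c^j_p=b_{p,j}$ for all $p\in P$. With $\nu=\eta/\sqrt N$, define
\[
\Delta=\nu\sum_{j\in P'}(H\cc^j)(H\e_j)^\top,\qquad
W=W^0+\frac1{\sqrt2}\begin{pmatrix}0&\Delta&0\\0&-\Delta&0\\0&0&0\end{pmatrix}.
\]
The vectors $H\e_j$ are orthonormal, so $\|W-W^0\|_F=\|\Delta\|_F=\eta\sqrt K\le R$. Let $h\in\NN_{B,R}$ be the resulting function.

\emph{The output.} Fix $(p,j)$ and let $\mathbf g=H(\e_p+\nu\cc^j)$. Then $W\bar\x_{p,j}=(\mathbf g/\sqrt2,\,-\mathbf g/\sqrt2,\,\nu\mathbf 1)$. Since $(\mathbf g)_++(-\mathbf g)_+=|\mathbf g|$, the first block of $3q\,U^0(W\bar\x_{p,j})_+$ is $JH|\mathbf g|+\nu D\mathbf 1$. By Lemma~\ref{lem:shift}, its coordinate at a point $y$ of a punctured line $Q$ is
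\[
\nu\big(s_Q+t-2i(y)\big),\qquad\text{where }s_Q=\sum_{y'\in Q}\Big(c^j_{p+y'}+\frac{\delta_{y'}}\nu\Big).
\]
The term $\e_0$ does not contribute, since $0\notin Q$. By the positive homogeneity of the ReLU,
\[
h(\x_{p,j})=\frac{B}{6\sqrt3\,q\sqrt N}\sum_Q\nu\psi(s_Q).
\]
Lemma~\ref{lem:saw} and item 1 of Lemma~\ref{lem:code} give $|\nu\psi(s_Q)-\nu(1+b_{p,j})|\le\sum_{y\in Q}|\delta_y|$. We sum over the $n$ disjoint lines and use $\eta\le1/(3q)$:
\[
\Big|\sum_Q\nu\psi(s_Q)-n\nu(1+b_{p,j})\Big|\le\|\boldsymbol\delta\|_1\le\frac32\sqrt N\eta^2\le\frac{\sqrt N\eta}{2q}.
\]
On the other hand, $n\nu\ge\sqrt N\eta/q$. Thus, for the threshold $\theta=Bn\nu/(6\sqrt3\,q\sqrt N)$, which does not depend on the labels,
\[
b_{p,j}\big(h(\x_{p,j})-\theta\big)\ge\frac{B}{6\sqrt3\,q\sqrt N}\cdot\frac{\sqrt N\eta}{2q}\ge\frac{B\eta}{21q^2}.\qedhere
\]
\end{proof}

It remains to choose the parameters. Padding with zeros embeds the construction in any width $\T\ge3N$.

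\begin{proof}[Proof of Theorem \ref{thm:lower}]
For item 1, let $k=\lceil\sqrt{\ln\T/\ln\ln\T}\rceil$, and let $q$ be the largest power of two with $3q^k\le\T$. For large $\T$ we have $k\ge2$ and $q\ge8$. Moreover,
\[
N\ge\frac{\T}{3\cdot2^k},\qquad M\ge\Big(\frac{q-2+k}k\Big)^k\ge\frac N{k^k}.
\]
Let $\kappa_0=6000(4k)^kq^4$. Then $\ln\kappa_0=O(k\ln k+(\ln\T)/k)=O(\sqrt{\ln\T\ln\ln\T})$, so $\kappa_0\le\kappa$ for a suitable $C$.

We apply Proposition~\ref{prop:net} with input radius $B'=B\sqrt{3N/\T}\in[2^{-k/2}B,B]$, so that the points satisfy $\|\x\|_\infty\le B/\sqrt\T$. Take
\[
\eta=\frac{21q^2\epsilon}{B'},\qquad K=\min\left\{N,\lfloor R^2/\eta^2\rfloor\right\}.
\]
Since $\kappa_0\ge63q^32^{k/2}$, the assumption on $\epsilon$ gives $\eta\le\min\{R,1\}/(3q)$. Hence $K\ge1$, the proposition applies, and $K\ge\frac12\min\{N,R^2/\eta^2\}$. The margin is $\epsilon$, and the number of points is at least
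\[
\frac{KM}2\ge\frac N{4k^k}\min\left\{N,\frac{B^2R^2}{441\cdot2^kq^4\epsilon^2}\right\}\ge\frac1{\kappa_0}\min\left\{\T^2,\frac{\T B^2R^2}{\epsilon^2}\right\}.
\]

For item 2, take $k=\lfloor\log_q(\T/3)\rfloor$, $B=R=K=1$ and $\eta=1/(3q)$. The margin is $1/(63q^3)$, and $M=\binom{k+q-2}{q-2}\ge k^{q-2}/(q-2)!$.
\end{proof}

\section{Discussion and Open Questions}

Near an initialization of bounded spectral norm, the width has no effect on the norm-based sample complexity of two-layer networks. With three ReLU layers it costs an almost linear factor. Inserting identity layers shows that the same holds at every larger depth. In this sense, the benefit of an element-wise activation over an arbitrary Lipschitz map is specific to two layers.

\citet{DG24} ended with two questions. The first, on deeper networks, is answered by Theorem~\ref{thm:lower}. The second asks whether a non-element-wise Lipschitz activation can force a lower bound linear in the number of parameters $\T d$, instead of their $\Omega(\T)$. It can. We combine their Lipschitz extension argument, the encoding of \citet{MS23}, and the selector coordinates used in Proposition~\ref{prop:net}.

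\begin{proposition}
Let $d=2k$ and $\T=2n$, where $k\le n\le2^k$. There is a $6$-Lipschitz map $\Psi:\R^\T\to\R^\T$ such that $\{\x\mapsto\ip{\e_1,\Psi(W\x)}:\|W\|_F\le\sqrt d\}$ shatters $\T d/4$ points of $\X_1$ with margin $1$.
\end{proposition}
\begin{proof}
By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\R^a$ has at least $2^a$ points. So we can choose $\frac12$-separated points $\z_1,\dots,\z_n$ in the unit ball of $\R^k$, and $\frac12$-separated points $\s_\bb$, $\bb\in\{\pm1\}^n$, in the unit ball of $\R^n$. Let $E:\R^k\to\R^n$ pad with zeros. The points $(\s_\bb,E\z_i)/\sqrt2$ are $1/\sqrt8$-separated. The function sending each of them to $b_i$ is therefore $6$-Lipschitz, and it extends to a $6$-Lipschitz $f:\R^\T\to\R$. Set $\Psi=f\e_1$.

Consider the $kn$ points $\x_{j,i}=(\e_j,\z_i)/\sqrt2$. Given labels $\bb^1,\dots,\bb^k\in\{\pm1\}^n$, let $W$ be block diagonal with blocks $(\s_{\bb^1},\dots,\s_{\bb^k})$ and $E$. Then $\|W\|_F^2\le2k=d$ and $f(W\x_{j,i})=b^j_i$.
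\end{proof}

Two questions remain. The first is quantitative. The factor $\kappa$ in Theorem~\ref{thm:lower} comes from the rate and the locality of the Reed--Muller code, and we do not know whether it can be made polylogarithmic. Nor do we know whether $\fat_\epsilon(\NN_{1,1})$ can grow polynomially with $\T$ for a fixed $\epsilon$.

The second concerns typical initializations. Ours is highly structured, which suffices to rule out bounds that use only its spectral norms. It remains possible that a width-independent bound holds for deep ReLU networks with high probability over a Gaussian initialization.

\end{document}
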